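# Learning Optimal Discrete Approximations in Wasserstein Distance of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a probability distribution by one with few atoms is a basic step in compression, clustering and stochastic optimization. When only samples are available, the atoms must be learned, and the transport cost exceeds that of the best possible choice. The minimax size of this excess is known for the squared Euclidean cost. In this paper, we determine it for the $\rho$-Wasserstein cost, for every order $\rho\ge1$ and every fixed dimension $d$, jointly in the number of atoms $M$ and the number of samples $N$. Our bounds match up to constants, except for a factor $\log M$ when $d=5$ and $\rho\ge10$. In particular, the rate $M^{-\rho/d}\sqrt{M/N}$ suggested by the quadratic case is correct if and only if $\rho\le\min\{2d,\,3+\sqrt{d^2+3d+9}\}$. Above this order there is one further regime if $d\le5$, and there are two if $d\ge6$. The optimal rate is attained by raising the mass of each region of a partition to its Clopper–Pearson upper limit before clustering. Clustering the raw samples loses a polynomial factor, for some sample sizes, exactly when $\rho>d$.

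## 1 Introduction

Suppose that $N$ independent samples from an unknown distribution $\mathbb P$ are used to choose $M$ points on which to approximate $\mathbb P$. In the $\rho$-Wasserstein distance, the quality of the points is the mean $\rho$-th power of the distance to the nearest one [5, 8]. This is the $k$-median objective for $\rho=1$ and the $k$-means objective for $\rho=2$, while larger orders penalize rare and distant outcomes. Bartlett, Linder and Lugosi [2] asked how much worse than the best points the learned ones must be. For $\rho=2$ they proved a lower bound of order $M^{-2/d}\sqrt{M/N}$, and their upper bound was larger by a power of $M$. After progress on dimension-free bounds [6], the quadratic case was recently settled in [13], where this lower bound is shown to be sharp for fixed $d$. For general $\rho$, Bucarelli et al. [4] asked for optimal bounds and proved the dimension-free rate $\sqrt{M/N}$ up to logarithms. However, this bound grows with $M$, whereas in fixed dimension a grid chosen without any data already has cost $O(M^{-\rho/d})$. To our knowledge, the minimax rate in fixed dimension has remained open for $\rho\ne2$.

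The difficulty at high orders comes from regions of very small probability that lie far from the chosen points. They contain few samples, or none, and yet they can dominate the excess cost. Figueiredo, Adams and Laurenti [7] face such regions in a different problem, that of certifying the Wasserstein error of a given discrete approximation. They partition the domain, enclose the mass of each region in a Clopper–Pearson interval, and pay for the least favorable masses, so that even an empty region is charged. We use this idea to choose the support.

Our estimator raises the mass of each region of a grid to its upper confidence limit and clusters the resulting measure. We analyze it region by region, using exchange arguments to control both the mass of a region without support points and the number of support points that border it. A matching construction shows that the resulting rate is optimal. For instance, if $d=2$, $\rho=6$ and $N=M^2$, the minimax excess cost has order $M^{-10/3}$. The quadratic case would suggest $M^{-7/2}$, and clustering the raw samples achieves only $M^{-2}$.

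Section 2 fixes the setting and Section 3 states the results. Section 4 describes the estimator, and Section 5 compares the rates with earlier bounds. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We work on $\mathcal X=[0,1]^d$ with the Euclidean norm. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $d$ and $\rho$, and $a\asymp b$ if also $b\lesssim a$. The same convention applies to $O(\cdot)$. For a measure $\mu$, we write $\mu f=\int f\,d\mu$. The empirical distribution of the samples is $\mathbb P_N$.

Dyadic cubes are half-open, except along the upper faces of $\mathcal X$, so those of a given side partition $\mathcal X$. The side of a cube $Q$ is $s_Q$. Throughout, $N\ge M\ge4$ and
$$\lambda=M^{-1-\rho/d},\qquad \kappa=\frac{d+\rho}{d+\rho-1}.$$
Note that $(d-1)\kappa\le d$.

### 2.2 Quantization in Wasserstein Distance

For a finite nonempty set $S$, let $f_S(x)=\operatorname{dist}(x,S)^\rho$. Then $\mathbb Pf_S$ is the minimum of $\mathbb W_\rho(\mathbb P,\mathbb Q)^\rho$ over distributions $\mathbb Q$ supported on $S$ [8]. The best cost with $k$ points is $\mathcal T_k(\mu)=\min_{|S|\le k}\mu f_S$.

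An estimator maps the samples to a set $\widehat S$ of at most $M$ points. Its worst-case excess cost and the minimax excess cost are
$$\mathcal R(\widehat S)=\sup_{\mathbb P}\ \mathbb E\big[\mathbb Pf_{\widehat S}-\mathcal T_M(\mathbb P)\big],\qquad \mathcal R^*=\inf_{\widehat S}\mathcal R(\widehat S),$$
where the supremum is over all distributions on $\mathcal X$.

## 3 Theoretical Results

We first express the minimax rate as the value of an optimization problem in two variables. We then evaluate it and compare it with the rate of empirical minimization.

### 3.1 Minimax Rate

Define
$$\Psi=M^{-\rho/d}\max_{\substack{1\le t\le M^{1/d}\\ 1\le u\le t^\kappa}}\ t^{-d}u^{-2}\min\Big\{1,\sqrt{t^\rho u^{d-1}M/N}\Big\}.\tag{1}$$
Let $\Lambda=\log M$ if $d=5$ and $\rho\ge10$, and let $\Lambda=1$ otherwise.

**Theorem 3.1.** *For every $d\ge1$, $\rho\ge1$ and $N\ge M\ge4$, the output $\widehat S$ of Algorithm 1 satisfies*
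$$\Psi\ \lesssim\ \mathcal R^*\ \le\ \mathcal R(\widehat S)\ \lesssim\ \Lambda\Psi .$$

The intuition for (1) is as follows. One extra support point lowers the optimal cost by at most about $\lambda$. A region of side $s=tM^{-1/d}$ without support points can therefore hold mass about $\lambda s^{-\rho}$, and there is room for $Mt^{-d}$ such regions.

Each region may be bordered by $u^{d-1}$ support points at spacing $s/u$. Their placement changes the cost of the region by a fraction $u^{-2}$, and each placement must be decided from $N/(Mt^\rho u^{d-1})$ samples. Finally, each bordering point needs mass $\lambda(u/s)^\rho$ of its own to be worth keeping. Since the total mass is one, this gives $u\le t^\kappa$.

**Remark 1 (Relation to earlier results).** For $\rho=2$, Theorem 3.1 gives the fixed-dimension rate of [2, 13], and we claim no novelty for that rate. Unlike [13], we do not track the dependence of the constants on $d$. The lower bound of [2] corresponds to $t=u=1$ in (1).

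### 3.2 Critical Orders

Put
$$\rho_1=\min\Big\{2d,\ 3+\sqrt{d^2+3d+9}\Big\},\qquad \gamma=\min\Big\{\frac12,\ \frac{d+2\kappa}{\rho+(d-1)\kappa},\ \frac d\rho\Big\}.$$

**Proposition 3.2.** *We have $\gamma=1/2$ if and only if $\rho\le\rho_1$. The middle term in $\gamma$ is strictly the smallest if and only if $d\ge6$ and $\rho_1<\rho<d(d-1)/2$. If $\rho\le\rho_1$ or $N\le M^{1+\rho/d}$, then*
$$\Psi=M^{-\rho/d}(M/N)^\gamma .$$
*If $\rho>\rho_1$ and $N\ge M^{2+\rho/d}$, then*
$$\Psi=M^{(\zeta-\rho)/d}\sqrt{M/N},\qquad \zeta=\frac\rho2-d+\frac\kappa2\max\{d-5,0\}>0 .$$

In particular, the minimax rate for $k$-median is $M^{-1/d}\sqrt{M/N}$ in every fixed dimension. Above $\rho_1$, the departure from the quadratic pattern persists as $N\to\infty$, through the extra factor $M^{\zeta/d}$.

### 3.3 Empirical Minimization

The standard estimator minimizes $\mathbb P_Nf_S$ over $|S|\le M$. The next result measures what it loses by ignoring the mass that the samples may have missed.

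**Proposition 3.3.** *Every estimator $\widehat S_{\rm emp}$ that returns an empirical minimizer contained in $\mathcal X$ satisfies*
$$\Psi+\frac1N\ \lesssim\ \mathcal R(\widehat S_{\rm emp})\ \lesssim\ \Lambda\Psi+\frac1N .$$

If $\rho\le d$, then $\Psi\ge1/N$, so empirical minimization is rate optimal. If $\rho>d$, it loses the factor $M^{\rho/d-1}$ at $N=M$. For $d\le4$ and $\rho\ge2d$, it is suboptimal throughout the range $M\le N\ll M^{1+\rho/d}$.

## 4 Support Construction

A region without samples may still have probability of order $1/N$. Transporting this mass over a distance $s$ costs $s^\rho/N$, which equals the value $\lambda$ of a support point when $s=(N\lambda)^{1/\rho}$. We use regions of this size.

**Algorithm 1.** *Input:* $N$ samples, support size $M$, order $\rho$.

1. Let $s_0$ be the smallest power of two with $s_0\ge\min\{1,2(N\lambda)^{1/\rho}\}$. Partition $\mathcal X$ into the $n_0=s_0^{-d}$ dyadic cubes $C_i$ of side $s_0$. Let $z_i$ be their centers and $\pi^{(i)}=\mathbb P_N(C_i)$.
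2. Set $p_u^{(i)}=1$ if $\pi^{(i)}=1$. Otherwise, let $p_u^{(i)}$ be the Clopper–Pearson upper limit defined by $\Pr\{\operatorname{Bin}(N,p_u^{(i)})\le N\pi^{(i)}\}=1/4$.
3. Form the measure $\widetilde{\mathbb P}=\mathbb P_N+\sum_i(p_u^{(i)}-\pi^{(i)})\delta_{z_i}$.
4. Return a set $\widehat S\subset\mathcal X$ minimizing $\widetilde{\mathbb P}f_S$ over $|S|\le M$.

In contrast with [7], the confidence limits need not hold simultaneously, so we use a constant level in each region. The analysis needs only
$$\widetilde{\mathbb P}\ge\mathbb P_N,\qquad \widetilde{\mathbb P}(C_i)\ge\frac3{4N},\qquad \widetilde{\mathbb P}(\mathcal X)\le10.\tag{2}$$
The first inequality holds because an integer mean of a binomial variable is also a median. The second follows from $(1-p_u^{(i)})^N\le1/4$. For the third, Chebyshev's inequality gives $p_u^{(i)}\le\max\{2\pi^{(i)},16/N\}$, and $n_0\le M/2$.

## 5 Comparison with the State-of-the-art

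Table 1 evaluates our results at $N=M^2$. An entry $b$ stands for the rate $M^{-b}$, with logarithms omitted in the bound of [4].

| $d$ | $\rho$ | Upper bound of [4] | $M^{-\rho/d}\sqrt{M/N}$ | Empirical minimizer | Minimax rate |
|---|---|---|---|---|---|
| 2 | 1 | 1/2 | 1 | 1 | 1 |
| 2 | 4 | 1/2 | 5/2 | 2 | 5/2 |
| 2 | 6 | 1/2 | 7/2 | 2 | 10/3 |
| 8 | 16 | 1/2 | 5/2 | 2 | 163/67 |

*Table 1: Exponents of the worst-case excess cost.*

In the second row, the rate suggested by the quadratic case is correct, but empirical minimization misses it. In the third, no estimator attains it, because of large regions with very little mass. In the fourth, those regions alone would still allow it, and the obstruction is the placement of the points that border them. The bound of [4] serves a different purpose from ours, since it holds uniformly in $d$.

## 6 Conclusion

We determined the minimax excess cost of learning an $M$-point support in Wasserstein distance, for every order and fixed dimension. Regional upper confidence limits attain this rate, including in the cases where empirical minimization fails.

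Some questions remain. For $d=5$ and $\rho\ge10$, our bounds differ by $\log M$, because the entropy integral of convex functions in four variables diverges logarithmically. Step 4 of Algorithm 1 is an exact weighted clustering problem, and we make no claim about its running time. Finally, the factor $u^{-2}$ in (1) reflects the curvature of the Euclidean ball, so other norms may have other critical orders.

## 7 Appendix

Section 7.1 states the published results that we use. Sections 7.2 and 7.3 prove Theorem 3.1, and Sections 7.4 and 7.5 prove the two propositions.

### 7.1 Results from the Literature

The *entropy* of a class at radius $\tau$ is the logarithm of its covering number in the uniform norm.

**(F1)** Let the functions in $\mathcal F$ be bounded by $B$ and vanish outside a set $E$. Let $H(\tau)$ be their entropy at radius $\tau B$. For $0\le\eta\le1/2$,
$$\mathbb E\sup_{f\in\mathcal F}|(\mathbb P-\mathbb P_N)f|\lesssim B\Big(\eta\,\mathbb P(E)+\sqrt{\mathbb P(E)/N}\int_\eta^1\sqrt{1+H(\tau)}\,d\tau\Big).$$
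This is symmetrization followed by Dudley's bound [14, Chapters 4–5], applied to the samples in $E$.

**(F2)** The convex functions on $[0,1]^n$ that are bounded by $B$ and $B$-Lipschitz have entropy at most $C_{n,B}\tau^{-n/2}$ at radius $\tau$ [3].

**(F3)** An upper semicontinuous log-concave density $\varphi$ on $\mathbb R^n$ with mean zero and identity covariance satisfies $\varphi(y)\le C_ne^{-c_n\|y\|}$, with $c_n>0$ [11]. Also, $\sup\varphi$ is bounded below in terms of $n$, by Chebyshev's inequality.

### 7.2 Proof of the Upper Bound in Theorem 3.1

We need four lemmas. The first uses insertion and deletion arguments in the manner of the micro–macro inequalities of [9].

**Lemma 7.1.** *Let $\mu$ be a measure on $\mathcal X$ of mass at most $10$, let $k\ge2$, and let $S\subset\mathcal X$ attain $\mathcal T_k(\mu)$. Put $g=\sup_{z\in\mathcal X}\mu(f_S-f_{S\cup\{z\}})$ and $\delta_c=\operatorname{dist}(c,S\setminus\{c\})$ for $c\in S$.*

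*(a) If $E\subset\mathcal X$ has diameter at most $h/2$ and $\operatorname{dist}(E,S)\ge h>0$, then $\mu(E)\le2gh^{-\rho}$.*

*(b) Both $g$ and $\mathcal T_{k-1}(\mu)-\mathcal T_k(\mu)$ are $O(k^{-1-\rho/d})$.*

*(c) If $g>0$, then $\sum_{c\in S}\delta_c^{-\rho}\lesssim1/g$.*

*Proof.* Inserting a point of $E$ saves at least $(1-2^{-\rho})h^\rho\mu(E)$, which proves (a). If $|S|<k$, both quantities in (b) vanish. So assume $|S|=k$.

Let $L_c=\mu(f_{S\setminus\{c\}}-f_S)$ be the cost of deleting $c$. Inserting $z$ into $S\setminus\{c\}$ saves at least as much as inserting it into $S$. Since exchanging $c$ for $z$ cannot improve $S$, we have $L_c\ge g$.

Let $V_c$ be the set of points whose unique nearest point in $S$ is $c$. Then
$$L_c\le\int_{V_c}\big[(\|x-c\|+\delta_c)^\rho-\|x-c\|^\rho\big]\,d\mu(x).$$
The shell $\{x\in V_c:h\le\|x-c\|<2h\}$ is a union of $O(1)$ sets of diameter at most $h/2$. By (a), it has mass $O(gh^{-\rho})$. For $h\ge\delta_c$, it therefore contributes $O(g\delta_c/h)$ to the integral.

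Sum over $h=2^jB\delta_c$, $j\ge0$, with $B$ a sufficiently large constant. This gives $L_c\le g/2+((B+1)\delta_c)^\rho\mu(V_c)$, and hence
$$g\le L_c\lesssim\delta_c^\rho\,\mu(V_c).\tag{3}$$
The sets $V_c$ are disjoint, so (c) follows.

The open balls of radius $\delta_c/2$ about the points $c$ are also disjoint, so $\sum_c\delta_c^d\lesssim1$. Thus some $c$ has $\delta_c^d+\mu(V_c)\lesssim1/k$. Applying (3) to this $c$ proves (b). ∎

We next associate a partition with a set $S\subset\mathcal X$. Let $r$ be the power of two with $M^{-1/d}\le r<2M^{-1/d}$. Starting from $\mathcal X$, subdivide a dyadic cube $Q$ whenever
$$s_Q>r\quad\text{and}\quad\operatorname{dist}(Q,S)<2\sqrt d\,s_Q.$$
Call a terminal cube *fine* if its side is $r$, and a *hole* otherwise. On every terminal cube, $\operatorname{dist}(\cdot,S)\le6\sqrt d\,s_Q$, because either its parent was subdivided or it is $\mathcal X$.

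For a hole $Q$, let $S_Q$ consist of the points of $S$ that are nearest to some point of $Q$, and put $K_Q=|S_Q|$.

**Lemma 7.2.** *In Lemma 7.1, take $k=M$. Every hole satisfies $s_Q^\rho\mu(Q)\le g$. If $g>0$, the numbers*
$$y_Q=K_Q\big(g/s_Q^{d+\rho}\big)^{(d-1)/(d+\rho-1)}$$
*satisfy $\sum_{\text{holes}}s_Q^d\,y_Q\lesssim1$.*

*Proof.* The first claim is Lemma 7.1(a) with $h=2\sqrt d\,s_Q$.

For the second, set $\delta(s)=(g/s)^{1/(d+\rho-1)}$. For a hole of side $s$ we have $y_Q=K_Q(\delta(s)/s)^{d-1}$. Moreover $\delta(s)\lesssim s$, since $g\lesssim\lambda\le s^{d+\rho}$.

Let $x_0$ be the center of $Q$ and let $c,c'\in S_Q$. The affine function $\|x-c\|^2-\|x-c'\|^2$ vanishes somewhere in $Q$. Its absolute value at $x_0$ is therefore at most $\sqrt d\,s\|c-c'\|$, so
$$\big|\|c-x_0\|-\|c'-x_0\|\big|\le\tfrac14\|c-c'\|.$$
Both distances to $x_0$ are $O(s)$. It follows that the unit vectors from $x_0$ towards $c$ and $c'$ are at distance $\gtrsim\|c-c'\|/s$.

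By packing on the unit sphere, only $O((s/\delta(s))^{d-1})$ points of $S_Q$ have $\delta_c\ge\delta(s)$. Since the holes are disjoint, these points contribute $O(1)$ to $\sum s_Q^dy_Q$.

Each remaining point of $S_Q$ contributes $s\,\delta(s)^{d-1}=g\,\delta(s)^{-\rho}$. A given $c$ belongs to $S_Q$ for $O(1)$ holes of each side. As $\delta(s)$ is geometric along dyadic $s$, the remaining contribution is at most a constant times
$$g\sum_{c\in S}\ \sum_{s:\,\delta(s)>\delta_c}\delta(s)^{-\rho}\lesssim g\sum_{c\in S}\delta_c^{-\rho}\lesssim1.\qquad∎$$

Direct parameter counting would cost a factor $\log K$ in the next lemma. We avoid it using the exponential tilting device of Klartag [12]. The count of ellipsoids below is a functional analogue of the count of Macbeath regions in [1].

**Lemma 7.3.** *Fix $n\ge1$ and $B$. The maxima of at most $K$ affine functions on $[0,1]^n$, with slopes and intercepts bounded by $B$, have entropy*
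$$O\big(K\log(1+\tau^{-n/2}/K)\big)$$
*at radius $\tau\in(0,1]$. The constant depends only on $n$ and $B$.*

*Proof.* Constants in this proof depend on $n$ and $B$. Put $\eta=K^{-2/n}$. For $\tau\ge\eta$, use (F2). For $\tau<\eta$, (F2) gives an $\eta$-net within the class, of size $e^{O(K)}$. It suffices to cover the functions within $\eta$ of one net element $f_0$.

For $p\in\mathbb R^n$, let $V_p$ be $(f_0-\langle p,\cdot\rangle)/\eta$, shifted to have minimum zero on the cube. Let $m_p$ and $\Sigma_p$ be the mean and covariance of the density proportional to $e^{-V_p}$ on the cube. Define
$$G_p=\eta^{-1}(I+\Sigma_p/\eta),\qquad\|h\|_p^2=h^\top G_ph.$$
Applying (F3) in the coordinates $y=\Sigma_p^{-1/2}(x-m_p)$ gives $\|y\|\lesssim1+V_p(x)$. Therefore
$$|\langle h,x-m_p\rangle|\lesssim\eta\,\|h\|_p\,(1+V_p(x)).\tag{4}$$

In the same coordinates, passing from $p$ to $p'$ tilts the density by $e^{\langle v,y\rangle}$, where $\|v\|\le\|p'-p\|_p$. For small $v$, (F3) shows that the covariance changes by $O(\|v\|)$. So there is a constant $\theta_0\in(0,1)$ such that $\|\cdot\|_p$ and $\|\cdot\|_{p'}$ agree within a factor $2$ whenever $\|p'-p\|_p\le\theta_0$.

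For $\theta\le\theta_0$, take a maximal disjoint family of ellipsoids $\{p:\|p-p_j\|_{p_j}\le\theta\}$ with $\|p_j\|\le B$. By maximality and the comparison of norms, every $p$ with $\|p\|\le B$ has $\|p-p_j\|_p\le5\theta$ for some $j$.

The integral of $\sqrt{\det G_p}$ over each ellipsoid is $\gtrsim\theta^n$. On the other hand,
$$\int_{\|p\|\le B+1}\sqrt{\det G_p}\,dp\le\eta^{-n/2}\int_{\|p\|\le B+1}\det(I+\Sigma_p/\eta)\,dp\lesssim K.$$
Indeed, $I+\Sigma_p/\eta$ is the Jacobian of the injective map $p\mapsto p+m_p$, which sends this ball to a bounded set. Hence there are $O(K\theta^{-n})$ points $p_j$.

Now let $f$ be in the class with $\|f-f_0\|_\infty\le\eta$. Discard the affine pieces that never equal $f$ on the cube. A remaining piece $\alpha$, of slope $p$, satisfies $\eta V_p\le f-\alpha+2\eta$. Choose $p_j$ as above and put $\alpha'=\alpha+\langle p_j-p,\cdot-m_p\rangle$. By (4),
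$$|\alpha'-\alpha|\le C\theta\,(3\eta+f-\alpha).$$
If $C\theta\le1$, then $\alpha'\le f+3C\theta\eta$ everywhere, and $\alpha'\ge f-3C\theta\eta$ wherever $\alpha=f$. Thus the maximum of the modified pieces is within $3C\theta\eta$ of $f$.

Also $|\min(f_0-\alpha')|\le4\eta$. Given $f_0$ and $p_j$, the intercept of $\alpha'$ therefore lies in a fixed interval of length $8\eta$. Round it to a multiple of $\theta\eta$. All pieces now come from one list of $O(K\theta^{-n-1})$ affine functions. This list has $\exp(O(K\log(2/\theta)))$ subsets of size at most $K$. Taking $\theta$ to be a small constant times $\tau/\eta$ finishes the proof. ∎

For a dyadic cube $Q$, define
$$Z(Q,K)=\sup_S|(\mathbb P-\mathbb P_N)(f_S\mathbf 1_Q)|,$$
where $1\le|S|\le K$ and every point of $S$ is at distance between $2\sqrt d\,s_Q$ and $6\sqrt d\,s_Q$ from $Q$. Fix $a\in[0,1/2)$ as follows:

- if $d\ge6$, let $a=1/2-2/(d-1)$;
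- if $d=5$ and $\rho<10$, let $a>0$ satisfy $4\kappa a\le5-\rho/2$;
- otherwise, let $a=0$.

**Lemma 7.4.** *If $\mathbb P(Q)>0$, there is a random variable $\xi_Q$ with $\mathbb E\xi_Q^2\lesssim\Lambda^2$ such that, for all $K\le M$,*
$$Z(Q,K)\le\xi_Q\,s_Q^\rho\sqrt{\mathbb P(Q)/N}\ \min\{K,\,1+N\mathbb P(Q)\}^a.$$

*Proof.* Rescale $Q$ to the unit cube. Since $S$ lies outside it, for $x\in Q$ we have
$$\operatorname{dist}(x,S)=\min_{y\in\partial Q}\big(\|x-y\|+\operatorname{dist}(y,S)\big).$$
Uniform approximation on the $2d$ faces therefore gives uniform approximation on $Q$. (This transfer of entropy to a lower-dimensional set is in the spirit of [10].)

On each face, $\|y\|^2-\operatorname{dist}(y,S)^2$ is a maximum of $K$ affine functions with bounded coefficients. All the distances involved lie between two positive constants, so changing their power changes errors by only a constant factor. By Lemma 7.3, the rescaled class has entropy
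$$H(\tau)\lesssim K\log(1+\tau^{-n/2}/K)\le\tau^{-n/2}$$
for every fixed real $n\ge\max\{d-1,1\}$. For $d=1$ the faces are points, and the bound is immediate.

Put $\nu=N\mathbb P(Q)$ and $Z_K=Z(Q,K)/(s_Q^\rho\sqrt{\mathbb P(Q)/N})$. Replacing one sample changes $Z(Q,K)$ by $O(s_Q^\rho/N)$, and does so only if the old or new sample lies in $Q$. The Efron–Stein inequality gives $\operatorname{Var}Z_K\lesssim1$.

If $a=0$, apply (F1) with $\eta=0$. It gives $\mathbb EZ_M\lesssim1$ for $d\le4$, and $\mathbb EZ_M\lesssim\log M$ for $d=5$. Take $\xi_Q=Z_M$.

If $a>0$, choose $n>4$ with $a=1/2-2/n$. Applying (F1) with $\eta=0$ and with $\eta=\frac12(1+\nu)^{-2/n}$ gives
$$\mathbb EZ_K\lesssim\min\{K,1+\nu\}^a.$$
Let $\xi_Q$ be twice the maximum of $(1+\nu)^{-a}Z_M$ and of the variables $2^{-ja}Z_{2^j}$ with $1\le2^j\le2M$. These variables have bounded means and summable variances, so $\mathbb E\xi_Q^2\lesssim1$. The required inequality follows because $Z_K$ increases with $K$. ∎

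*Proof of the upper bound.* **Step 1: reduction to a deviation.** If $s_0=1$, then $\widetilde{\mathbb P}=\mathbb P_N$, and we let $S'$ attain $\mathcal T_M(\mathbb P)$.

Otherwise, let $S'$ be the union of the grid centers $z_i$ and a set attaining $\mathcal T_{M-n_0}(\mathbb P)$. Since $n_0\le M/2$, Lemma 7.1(b) gives
$$\mathbb Pf_{S'}-\mathcal T_M(\mathbb P)\lesssim\lambda n_0\le\Psi.$$
The last inequality follows by taking $t=s_0M^{1/d}$ and $u=1$ in (1).

In both cases $S'$ is deterministic, and
$$\mathbb P_Nf_{\widehat S}\le\widetilde{\mathbb P}f_{\widehat S}\le\widetilde{\mathbb P}f_{S'}=\mathbb P_Nf_{S'}.$$
It remains to show that $\mathbb E(\mathbb P-\mathbb P_N)f_{\widehat S}\lesssim\Lambda\Psi$. We split this deviation over the partition associated with $\widehat S$, and apply Lemmas 7.1 and 7.2 with $\mu=\widetilde{\mathbb P}$.

**Step 2: fine cubes.** Their union $U$ has at most $2^M$ possible values, and $f_{\widehat S}\lesssim r^\rho$ on $U$. Rounding the support to a grid of mesh $\tau r$ changes $f_{\widehat S}$ on $U$ by $O(\tau r^\rho)$. That grid has $O(M\tau^{-d})$ points, and hence $\exp(O(M\log(2/\tau)))$ subsets of size at most $M$. By (F1), the fine cubes contribute $O(r^\rho\sqrt{M/N})=O(\Psi)$.

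**Step 3: the size of a hole.** For a side $s$, write
$$t=sM^{1/d},\qquad\nu_s=\frac{N\lambda}{s^\rho}=\frac N{Mt^\rho}.$$
A hole with $s\ge s_0$ contains some $C_i$, so (2) and Lemma 7.2 give $s^\rho\lesssim Ng\lesssim N\lambda$. The same bound holds for $s<s_0$, since $s_0\le4(N\lambda)^{1/\rho}$. Thus every hole has $\nu_s\gtrsim1$. For all sides $s\in[r,1]$ with this property,
$$\lambda s^{-d}\,\nu_s^{-1/2}\min\{t^{\kappa(d-1)},\nu_s\}^a\lesssim\Psi.\tag{5}$$
For $a=0$, this follows by taking $u=1$ in (1). For $d\ge6$, take $u^{d-1}=\max\{1,\min\{t^{\kappa(d-1)},\nu_s\}\}$. For $d=5$ and $\rho<10$, the choice of $a$ bounds the left side by $M^{-\rho/d}\sqrt{M/N}$.

**Step 4: undersampled holes.** A hole with $\mathbb P_N(Q)<\mathbb P(Q)/2$ contributes at most $O(s_Q^\rho\mathbb P(Q))$. For each fixed cube, Chebyshev's inequality gives
$$\mathbb P(Q)\Pr\{\mathbb P_N(Q)<\mathbb P(Q)/2\}\le4/N.$$
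Sum over all cubes whose sides are allowed by Step 3. By (5), the expected contribution is at most a constant times
$$\sum_s\frac{s^{\rho-d}}N=\sum_s\lambda s^{-d}\nu_s^{-1}\lesssim\Psi\sum_s\nu_s^{-1/2}\lesssim\Psi.$$

**Step 5: the other holes.** Cubes of probability zero contribute nothing almost surely. Consider a hole of side $s$ with $\mathbb P_N(Q)\ge\mathbb P(Q)/2>0$, and put $w_Q=s^\rho\mathbb P(Q)/\lambda$. Lemmas 7.1 and 7.2 give $w_Q\le2g/\lambda\le A$ for a constant $A$. Consequently,
$$K_Q=y_Q\,t^{\kappa(d-1)}(\lambda/g)^{\frac{d-1}{d+\rho-1}}\lesssim\frac{y_Q\,t^{\kappa(d-1)}}{w_Q},\qquad1+N\mathbb P(Q)\lesssim\nu_s.$$
Also $s^\rho\sqrt{\mathbb P(Q)/N}=\lambda\sqrt{w_Q/\nu_s}$. Lemma 7.4 and (5) now give
$$Z(Q,K_Q)\lesssim\Psi\,s_Q^d\,\xi_Q\,w_Q^{1/2-a}(1+y_Q)^a.$$
We have $2a\le1$ and $\sum_{\text{holes}}s_Q^d(1+y_Q)\lesssim1$. By Cauchy–Schwarz, these holes contribute at most a constant times
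$$\Psi\Big(\sum_{Q:\,0<w_Q\le A}s_Q^d\,\xi_Q^2\,w_Q^{1-2a}\Big)^{1/2},\tag{6}$$
where the sum now runs over a deterministic family of dyadic cubes.

The maximal cubes of this family are disjoint. At depth $j$ below a maximal cube $Q_0$, the average of $w_Q$ over all subcubes is $2^{-j(d+\rho)}w_{Q_0}$. By Jensen's inequality,
$$\sum_{Q\subset Q_0}s_Q^dw_Q^{1-2a}\le s_{Q_0}^d\sum_{j\ge0}\big(2^{-j(d+\rho)}A\big)^{1-2a}\lesssim s_{Q_0}^d.$$
Hence (6) has expectation $O(\Lambda\Psi)$. ∎

### 7.3 Proof of the Lower Bound in Theorem 3.1

Fix a maximizer $(t,u)$ of (1). If $d\le5$, the objective is nonincreasing in $u$, so we may take $u=1$. If $\rho\le\rho_1$, Proposition 3.2, whose proof is independent, lets us take $t=u=1$. We may therefore assume that either $u=1$, or $d\ge6$ and $\rho>10$.

Put $R=10u$. We build weighted configurations called *blocks*. Each consists of at most $J\asymp u^{d-1}$ *units*, and unit $i$ has a parameter $b_i\in[-1/2,1/2]$. For a price $q$, the *penalized cost* of $S$ is its transport cost plus $q|S|$. At any minimizer of the penalized cost,
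$$\text{an atom of mass }w\text{ is within }(q/w)^{1/\rho}\text{ of }S,\tag{7}$$
since otherwise adding that atom to $S$ would be an improvement.

**Lemma 7.5.** *There are blocks, a price $q\le3$, an integer $k\le3$ and a function $v$ with the following properties.*

*(a) Each unit has total mass at most $6$, independent of $b_i$. The parameter enters only through at most four atoms of masses $m(1\pm b_i)$, where $m\asymp J^{-1}R^{-\rho}$.*

*(b) If $S$ satisfies (7), then the atoms of a block and their nearest points in $S$ lie within $4R$ of the center of the block.*

*(c) The minimal penalized cost of a block is $\sum_i(v(b_i)+qk)$, and it is attained with $k$ points per unit.*

*(d) $v(0)-v(b)\asymp J^{-1}R^{-2}|b|$.*

*Proof.* **The case $u=1$.** We use pairs of atoms, as in [2]. Take $J=m=1$, $q=2$ and $k=3$. On a line through the origin, put mass $1+b$ at each of $9$ and $11$, and mass $1-b$ at each of $-9$ and $-11$.

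By (7), each atom is within distance $4$ of $S$. This proves (b) and shows that no point serves both pairs. A pair with atom mass $w$ has minimal penalized cost $\min\{2+2w,4\}$. So the claims hold with $v(b)=2(1-|b|)$.

**The case $u>1$.** Take a maximal $1/u$-separated set of unit vectors, of size $J\asymp u^{d-1}$. Put
$$q=3,\qquad k=2,\qquad m=\frac1{10J(4R)^\rho}.$$
Each unit uses a different vector $\theta$ of this set, together with orthonormal vectors $e_1,e_2\perp\theta$. It consists of

- four *heavy* atoms of mass $1$, at the vertices $R\theta\pm e_1\pm e_2$ of a square;
- two *light* atoms $y_1=2R\theta+e_1$ and $y_2=2R\theta+e_2$, of masses $m(1+b)$ and $m(1-b)$.

Property (a) is clear. Under (7), heavy atoms are within $2$ of $S$, and so light atoms are within $R+3$. This proves (b). It also shows that no point serves heavy atoms of two different squares, whose centers are at least $10$ apart.

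Let $S$ minimize the penalized cost, and assign each atom to a nearest point of $S$. Serving a square as two adjacent pairs has penalized cost at least $10$, with equality at the midpoints. Every other partition of the square costs at least $11$. Indeed, a cluster containing a diagonal costs at least $3+2\cdot2^{\rho/2}\ge11$, and the remaining partitions cost at least $11$ or $12$. A point serving no heavy atom adds $3$.

When midpoints are used, all the light atoms of the block together cost at most $2mJ(4R)^\rho=1/5$. Hence $S$ has exactly two points per square, each serving an adjacent pair, and no other points.

Let $c\in S$, and let $\bar c$ be the midpoint of its pair. By convexity, the cost of that pair is at least
$$2(1+\|c-\bar c\|^2)^{\rho/2}\ge2+\rho\|c-\bar c\|^2.$$
Moving $c$ to $\bar c$ increases the cost of its light atoms by at most $2mJ\rho(4R)^{\rho-1}\|c-\bar c\|$. Optimality therefore gives $\|c-\bar c\|\le1/(20R)$.

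Call two points *admissible of type $j$* for a unit if they are within $1/(20R)$ of $R\theta+e_j$ and $R\theta-e_j$, respectively. We have shown that $S$ consists of one admissible pair per unit. For type $j$, the squared distance from $y_j$ to the pair is within $1/5$ of $R^2$. The squared distance from the other light atom is within $1/5$ of $R^2+2$.

If $y$ is a light atom and $c'$ is an admissible point of another unit, then $\|y/2-c'\|\ge8$ and $\|c'\|^2\le R^2+2$. Therefore
$$\|y-c'\|^2=2\|y/2-c'\|^2+\tfrac12\|y\|^2-\|c'\|^2>R^2+3.$$
Each light atom is thus served by its own unit. Let $v(b)$ be the least transport cost of one unit over its admissible pairs. The penalized cost of $S$ is at least $\sum_i(v(b_i)+6)$, and the union of the minimizing pairs attains this value. This proves (c).

For a fixed admissible pair, the cost is affine in $b$. Its slope has absolute value $\asymp mR^{\rho-2}\asymp J^{-1}R^{-2}$, which gives the upper bound in (d). The reflection exchanging $e_1$ and $e_2$ preserves the cost at $b=0$ and reverses the slope. Using either a minimizer at $b=0$ or its reflection gives the lower bound. ∎

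*Proof of the lower bound.* We have $1\le Mt^{-d}u^{d-1}\le M$. Take
$$G=\max\{1,\lfloor Mt^{-d}u^{d-1}/4\rfloor\}$$
units, arranged in $\lceil G/J\rceil\lesssim Mt^{-d}$ blocks. Then $kG\le M-1$.

Multiply lengths by $\ell=c_1tM^{-1/d}/R$. For a small constant $c_1$, the balls of radius $4R\ell$ about the blocks fit disjointly in one half of $\mathcal X$. In the other half, place $M-kG$ additional atoms at the centers of disjoint balls of radius $c_1M^{-1/d}$.

Multiply the masses in the blocks by $\omega=c_2\lambda\ell^{-\rho}$. Their total is at most
$$6G\omega\lesssim c_2c_1^{-\rho}\,t^{-d-\rho}u^{d+\rho-1}\le c_2c_1^{-\rho},$$
where we used $u\le t^\kappa$. For small $c_2$, this total is at most $1/2$. Divide the remaining mass equally among the additional atoms. We obtain distributions $\mathbb P_b$ that depend affinely on $b\in[-1/2,1/2]^G$.

Consider the penalized problem for $\mathbb P_b$ at price $qc_2\lambda$. Each additional atom has mass at least $1/(2M)$. By (7), it is served from within its own ball if $c_2$ is small. By Lemma 7.5(b), the same holds for each block. The problem therefore splits over the balls.

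By Lemma 7.5(c), it has a minimizer with exactly $M$ points. Such a minimizer also attains $\mathcal T_M(\mathbb P_b)$, so
$$\mathcal T_M(\mathbb P_b)=c_2\lambda\sum_{i=1}^Gv(b_i).\tag{8}$$

Now take $b=\varepsilon\sigma$, with $\sigma$ uniform on $\{-1,1\}^G$ and $\varepsilon\le1/2$. Let $\bar\sigma$ be the posterior mean of $\sigma$ given the samples. Since $\mathbb P_b$ is affine in $b$, the posterior expected cost of any estimator is
$$\mathbb P_{\varepsilon\bar\sigma}f_{\widehat S}\ge\mathcal T_M(\mathbb P_{\varepsilon\bar\sigma}).$$
By (8) and Lemma 7.5(d), there are constants $c,C>0$ such that
$$\mathcal R^*\ge\frac{\lambda\varepsilon}{JR^2}\sum_{i=1}^G\big(c-C\,\mathbb E|\bar\sigma_i|\big).$$

Here $\mathbb E|\bar\sigma_i|$ is the total variation distance between the laws of the samples given $\sigma_i=1$ and given $\sigma_i=-1$. Distributions differing in one sign have $\chi^2$-divergence $O(\varepsilon^2\omega m)$. Convexity of total variation and Pinsker's inequality give
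$$\mathbb E|\bar\sigma_i|\lesssim\varepsilon\sqrt{N\omega m}\asymp\varepsilon\sqrt{\frac N{Mt^\rho u^{d-1}}}.$$
Choose $\varepsilon$ to be a small constant times $\min\{1,\sqrt{t^\rho u^{d-1}M/N}\}$. Then
$$\mathcal R^*\gtrsim\frac{\lambda G\varepsilon}{JR^2}\asymp M^{-\rho/d}t^{-d}u^{-2}\varepsilon\asymp\Psi.\qquad∎$$

### 7.4 Proof of Proposition 3.2

First drop the constraint $t\le M^{1/d}$ and use the coordinates $(\log t,\log u)$. The feasible set is a cone, and the condition $t^\rho u^{d-1}\le N/M$ cuts out a triangle. The logarithm of the objective is affine on this triangle and decreases along rays outside it. The maximum is therefore attained at a vertex.

The values at the three vertices are $M/N$ raised to the three exponents in $\gamma$. All three vertices satisfy the dropped constraint if $N\le M^{1+\rho/d}$, and the vertex $t=u=1$ always does.

Next, $d/\rho\ge1/2$ if and only if $\rho\le2d$. The middle exponent is at least $1/2$ if and only if $\rho-2d+(d-5)\kappa\le0$. After multiplying by $d+\rho-1$, this reads
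$$\rho^2-6\rho-d^2-3d\le0.$$
Thus $\gamma=1/2$ exactly when $\rho\le\rho_1$, and the first formula for $\Psi$ follows. Note that $\rho_1=2d$ exactly when $d\le5$. The middle exponent is smaller than $d/\rho$ exactly when $2\rho<d(d-1)$. This gives the stated range for the middle term.

Finally, suppose $N\ge M^{2+\rho/d}$. Then $t^\rho u^{d-1}\le N/M$ on the whole feasible set, and the objective is
$$t^{\rho/2-d}u^{(d-5)/2}\sqrt{M/N}.$$
Its maximum over $u$ is $t^\zeta\sqrt{M/N}$. For $\rho>\rho_1$ we have $\zeta>0$, so the maximum over $t$ is attained at $t=M^{1/d}$. ∎

### 7.5 Proof of Proposition 3.3

For the upper bound, repeat Section 7.2 with $\mu=\mathbb P_N$ and with $S'$ attaining $\mathcal T_M(\mathbb P)$. Only the bound on the size of holes in Step 3 changes. A hole containing a sample still satisfies $s^\rho\le Ng\le A'N\lambda$ for a constant $A'$. Steps 4 and 5 handle all holes that obey this bound. The larger holes contain no samples.

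Let $Y(x)$ be the largest probability of a sample-free dyadic cube of side at least $r$ containing $x$, with $Y(x)=0$ if there is none. The cubes containing $x$ are nested, so $\Pr\{Y(x)\ge y\}\le e^{-Ny}$ and $\mathbb EY(x)\le1/N$. The larger holes are disjoint. Their expected contribution is therefore at most a constant times
$$\mathbb E\sum_Qs_Q^\rho\mathbb P(Q)\le\max\{1,r^{\rho-d}\}\int_{\mathcal X}\mathbb EY(x)\,dx\lesssim\frac1N+\Psi.$$

For the lower bound, Theorem 3.1 supplies the term $\Psi$. Taking $t=M^{1/d}$ and $u=1$ in (1) gives $\Psi\ge\min\{\lambda,\sqrt{\lambda/N}\}$. This is $\gtrsim1/N$ if $N\lambda$ is bounded below. It remains to treat the case where $N\lambda$ is at most a small constant.

Let $\mathbb U$ be uniform on $[0,1/2]^d$, and take
$$\mathbb P=(1-1/N)\,\mathbb U+N^{-1}\delta_{(1,\dots,1)}.$$
With probability at least $1/4$, the samples are $N$ distinct points of $[0,1/2]^d$. On this event, every empirical minimizer lies in that cube. Indeed, a support point outside it could be projected onto the cube if it serves a sample, or moved to an uncovered sample if it does not. Either move strictly lowers the cost.

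On the same event, Lemma 7.1(b) gives
$$\mathbb Pf_{\widehat S_{\rm emp}}-\mathcal T_M(\mathbb P)\ge\frac{2^{-\rho}}N-\big(\mathcal T_{M-1}(\mathbb U)-\mathcal T_M(\mathbb U)\big)\ge\frac{2^{-\rho}}N-O(\lambda)\gtrsim\frac1N.$$
The excess cost is always nonnegative, so taking expectations completes the proof. ∎
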